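# How many models can a penalized projection estimator choose from? Exact penalties for Poisson processes via a Bennett inequality for Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalties of Mallows' type are known to give oracle inequalities for the intensity of a Poisson process when there are polynomially many models of each dimension $D$, whatever the relations between these models. We determine how far this can be pushed. The critical number of models is $D^{\kappa\sqrt D}$, against $e^{LD}$ in the Gaussian framework, and we compute the critical value of $\kappa$. For histograms we also find the minimal penalty to first order. For exponential collections it keeps its Gaussian value up to dimensions of the order of the square root of the sample size, and becomes much larger afterwards. The main tool is a dimension-free deviation inequality, with an asymptotically exact exponent, for the Euclidean norm of a Poisson integral or of a sum of bounded independent vectors.

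*Mathematics Subject Classification:* 60E15, 60F10, 62G05

*Key words or phrases:* Poisson process – Model selection – Minimal penalty – Bennett's inequality – Chi-square statistics

## 1. Introduction

Let $N$ be a Poisson process on a measurable space $\mathbb X$, with an unknown intensity $s$ with respect to a finite measure $\mu$. A standard way to estimate $s$ is to compute a projection estimator on each of many linear models and to choose among them by a penalized criterion. We ask how many models such a criterion can compare.

In the Gaussian framework, L. Birgé and P. Massart [5] showed that a penalty proportional to the dimension handles $e^{LD}$ models of dimension $D$, however these models are placed. For Poisson processes, P. Reynaud-Bouret [20], building on [4], proved two kinds of results. Her Theorem 1 assumes nothing about the relations between the models, but allows only polynomially many of each dimension. Her Theorem 2 allows exponentially many, but they must lie in a common space in which sup norms are controlled.

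Later work on optimal and minimal penalties for projection estimators concerns small collections [2, 17], or special large ones such as those behind thresholding [21]; see the survey [1]. Arbitrary large collections have been treated with other estimators, built from tests [3]. To our knowledge, it has not been asked whether the restriction in [20, Theorem 1] comes from the proof or from the estimator.

Let us fix the notation. We put $T=\mu(\mathbb X)$ and $P=\mu/T$, and $\|\cdot\|$ is the norm of $\mathbb L^2(P)$. The intensity is bounded and $\rho=\int s\,dP$ is positive. Let $\{S_m,\ m\in\mathcal M\}$ be a finite collection of linear spaces of bounded functions, with dimensions $D_m\ge1$. If $(\varphi_i)$ is an orthonormal basis of $S_m$, we set
$$\hat s_m=\sum_i\Big(\frac1T\int\varphi_i\,dN\Big)\varphi_i,\qquad K_m=\sum_i\varphi_i^2,\qquad \mathbb D_m=\|K_m\|_\infty,\qquad \hat V_m=\frac1T\int K_m\,dN .$$
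Let $s_m$ be the orthogonal projection of $s$ on $S_m$, $\chi_m=\|\hat s_m-s_m\|$ and $V_m=\mathbb E\hat V_m$. Then $\mathbb E\chi_m^2=V_m/T$, $D_m\le\mathbb D_m$ and $V_m\le\rho\,\mathbb D_m$.

The **penalized projection estimator** (p.p.e.) is $\tilde s=\hat s_{\hat m}$, where
$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M}\{-\|\hat s_m\|^2+\operatorname{pen}(m)\}$$
and the penalty is nonnegative. The three penalties of [20, Theorem 1] have the form
$$\operatorname{pen}_0(m)=c_1\frac{\hat V_m}{T}+c_2\frac{N_{\mathbb X}\mathbb D_m}{T^2},\qquad c_1,c_2\ge0, \tag{1.1}$$
where $N_A$ is the number of points in $A$. Mallows' unbiased criterion is the case $c_1=2$, $c_2=0$. The goal is an **oracle inequality**
$$\mathbb E\|s-\tilde s\|^2\le C\inf_{m\in\mathcal M}\big\{\|s-s_m\|^2+\mathbb E\operatorname{pen}(m)\big\}+\frac{C'}T . \tag{1.2}$$

**Definition 1.** *The collection has index $\kappa>0$, with constant $\Gamma$, if for every $D$*
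$$|\{m\in\mathcal M:\ D_m=D\}|\le\Gamma D^{\kappa\sqrt D}.$$

Assume, as in [20], that $\mathbb D_m\le T$, and take the penalty $cN_{\mathbb X}\mathbb D_m/T^2$. We prove that (1.2) holds for all collections of index $\kappa$ if
$$c>1+\frac{4\kappa(\|s\|+\kappa)}{\rho}. \tag{1.3}$$
If the inequality is reversed, the p.p.e. can be inconsistent although $s$ belongs to a model of dimension one.

The formula has a simple origin. Among $D^{\kappa\sqrt D}$ sets, each expected to contain about one point, some set may contain $2\kappa\sqrt D$ points. Consider a basis function which is close to $s/\|s\|$ but has height $\sqrt D$ on this set. Its empirical coefficient is close to $\|s\|+2\kappa D/T$, so the criterion gains $4\kappa(\|s\|+\kappa D/T)D/T$.

To prove that nothing worse can happen, we need the exact exponent in the deviations of $\chi_m^2$, for an arbitrary model. Take $s\equiv1$ and $D_m=\mathbb D_m=T=D$. Inequalities of Talagrand's type [6, 14, 15, 20] and inequalities for U-statistics [10, 12] bound $\mathbb P(T\chi_m^2\ge2D)$ with an exponent of order $\sqrt D$. The inequality proved here gives $(\frac12+o(1))\sqrt D\ln D$, which is attained. It is expressed through the following functions, where for $u\geq0$
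$$g(u)=u-\ln(1+u),\qquad h(u)=(1+u)\ln(1+u)-u .$$

**Definition 2.** *Given positive parameters $(V,M,b)$, we set, for $a,y,t,x\ge0$,*
$$G(y)=\frac V{2M}\,g\big((y/V-1)_+\big),\qquad B(a)=\frac M{b^2}\,h\Big(\frac{ab}M\Big),$$
$$I(t)=\min_{a^2+y=t}\{B(a)+G(y)\},\qquad q(x)=\max\{a^2+y:\ B(a)+G(y)\le x\}.$$

Here $G$ is the rate function of a chi-square variable, and $B$ is Bennett's rate function for a single direction. With $r=B^{-1}$, one has (Lemma 1 in the appendix)
$$V+r(x)^2\le q(x)\le V+2\sqrt{MVx}+r(x)^2. \tag{1.4}$$

For Pearson's statistic it is known that one overfilled cell can govern the far tail [11, 19]. The competition between a Gaussian bulk and one large term goes back to A.V. Nagaev [18]. A general model has neither cells nor independent coordinates, and our point is that it nevertheless behaves no worse than a histogram.

Section 2 gives the oracle inequalities and Section 3 the matching lower bounds. Section 4 compares them with the Gaussian framework and with the minimax risk. The concentration inequality is stated in Section 5. Proofs are gathered in Section 6, and two elementary lemmas are in the appendix.

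## 2. Model selection with projection estimators

### 2.1. Mallows-type penalties for arbitrary models

**Theorem 1.** *Let $\|s\|_\infty\le M$ and $0<\Phi\le1$. Assume that:*

1. *the collection has index $\kappa$, with constant $\Gamma$;*
2. *$\mathbb D_m\le\Phi T$ for all $m$;*
3. *$\operatorname{pen}\ge\operatorname{pen}_0$, and $T\,\mathbb E\operatorname{pen}_0(m)-V_m\ge\omega\,\mathbb D_m$ for all $m$.*

*If*
$$\omega>4\kappa(\|s\|+\Phi\kappa),$$
*then (1.2) holds with constants depending only on $c_1,c_2,\omega,\kappa,\Gamma,\Phi,\rho,\|s\|$ and $M$. If moreover $\|s_m\|_\infty\le M$ for all $m$, the condition $\omega>4\Phi\kappa^2$ is sufficient.*

**Remarks.** When $c_1=0$ and $c_2=c>1$, one can take $\omega=(c-1)\rho$, which gives (1.3). When $c_1=c>1$ and $c_2=0$, one can take $\omega=(c-1)\inf_mV_m/\mathbb D_m$. When $c_1\ge1$, one can take $\omega=c_2\rho$. These choices cover cases (a), (b) and (c) of [20, Theorem 1].

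A polynomial collection has index $\kappa$ for every $\kappa>0$. The proof in [20] extends without difficulty to $e^{o(\sqrt D)}$ models per dimension, but it does not reach any positive index.

### 2.2. General penalties for models with bounded projections

**Theorem 2.** *Assume that:*

1. *$\|s\|_\infty\le M$, and $\|s_m\|_\infty\le M$ for all $m$;*
2. *$\mathbb D_m\le T$ for all $m$;*
3. *$(x_m)$ are nonnegative weights with $\sum_me^{-x_m}\le\Xi$.*

*Let $\bar V_m\ge V_m$ be positive numbers, for instance $\bar V_m=MD_m$. Let $q_m$ be the function $q$ with parameters $(\bar V_m,M,\sqrt{\mathbb D_m/T})$. If $c>1$ and*
$$\operatorname{pen}(m)\ge c\,\frac{q_m(x_m)}T\qquad\text{for all }m,$$
*then (1.2) holds with $C=C(c)$ and $C'=C'(c,M,\Xi)$.*

**Histogram selection.** For histograms, $s_m$ is a local average of $s$, so Assumption 1 reduces to $s\le M$. Assumption 2 says that every cell has $\mu$-measure at least one. In contrast with [20, Proposition 2], the partitions need not be built on a common grid. On the other hand, the bound $M$ has to be known.

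## 3. Lower bounds for the penalty

In Sections 3 and 4, limits are taken along arbitrary sequences of parameters with $T\to\infty$.

### 3.1. Arbitrary models

**Theorem 3.** *Fix a probability $P$ without atoms, a bounded intensity $s$ with $\rho>0$, and $\kappa>0$. Let $D\to\infty$ with $D/T\to\Phi\in[0,1]$. Use the penalty (1.1), with $c=c_1+c_2>0$ and*
$$(c-1)\rho<4\kappa(\|s\|+\Phi\kappa).$$
*Then there are collections of index $\kappa$, with $\Gamma=1$, made of $S_0=\operatorname{Span}\{s\}$ and of models with $D_m=D$ and $\mathbb D_m\le D+O(1)$, such that for some $c'>0$*
$$\mathbb P\big(\|s-\tilde s\|^2\ge c'D/T\big)\to1 .$$

For these collections the right-hand side of (1.2) is $O(1/T)$. Taking $D=\lfloor\Phi T-\sqrt T\rfloor$ shows that, when $c_1=0$, the threshold in Theorem 1 is exact for every bounded $s$. For Mallows' criterion with $s\equiv1$ and $\Phi=1$, the failure occurs as soon as $\kappa>(\sqrt2-1)/2$. The case $\Phi=0$ shows that using only small models does not remove the obstruction. We do not treat the case of equality.

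**Corollary 1.** *Let $P$ have no atoms, let $c>1$, and let $H$ be a nonnegative function. Consider all collections with $\mathbb D_m\le T$ and at most $e^{H(D)}$ models of each dimension $D$. The penalty $cN_{\mathbb X}\mathbb D_m/T^2$ yields (1.2) for every bounded $s\neq0$, with constants independent of $T$ and of the collection, if and only if $H(D)=o(\sqrt D\ln D)$.*

*Proof.* If $H(D)=o(\sqrt D\ln D)$, apply Theorem 1 with $\kappa$ small. Otherwise $H(D)\ge\kappa\sqrt D\ln D$ for some $\kappa>0$ and infinitely many $D$. Apply Theorem 3 along these $D$, with $T=D+\sqrt D$ and a constant intensity $\rho<4\kappa^2/(c-1)$. □

### 3.2. Histograms

For histograms, the worst case is the choice of one variable among many. Let $\mathbb X=[0,1]^d$ and let $P$ be the Lebesgue measure. Let $S_0$ be the space of constants. For $1\le j\le d$, let $S_j$ be the space of regular histograms with $D$ cells in the $j$-th coordinate.

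**Theorem 4.** *Let $s\equiv1$ and $x=\ln d$. Assume that $D\to\infty$, $D\le T$, $x\to\infty$ and $x=o(T)$. Let $q$ have parameters $(D,1,\sqrt{D/T})$. Then*
$$\frac{T\max_{1\le j\le d}\chi_j^2}{q(x)}\to1\qquad\text{in probability.} \tag{3.1}$$
*If a possibly random penalty satisfies $\max_{j\ge1}\operatorname{pen}(j)\le(1-\varepsilon)q(x)/T$ with probability tending to one, then*
$$\|s-\tilde s\|^2\ge(\varepsilon-o_{\mathbb P}(1))\,\frac{q(x)}T .$$

The risk of $\hat s_0$ is $1/T$, so Theorem 2 fails for every $c<1$, throughout this range of parameters. For $D=\lfloor\Phi T\rfloor$ and $x\sim\kappa\sqrt D\ln D$, (1.4) gives $q(x)\sim(1+4\Phi\kappa^2)D$. Hence the second threshold in Theorem 1 cannot be lowered either.

## 4. Comparison with the Gaussian framework and with the minimax risk

We keep the models and the assumptions of Section 3.2.

### 4.1. A transition at dimension $\sqrt T$

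Take $x=LD$ and $D=\tau\sqrt T$. The minimal penalty is then $Q(L,\tau)D/T$, where
$$Q(L,\tau)=\max_{0\le l\le L}\Big\{1+g^{-1}(2L-2l)+\tau^{-2}\,h^{-1}(\tau^2l)^2\Big\}.$$
The choice $l=0$ gives $1+g^{-1}(2L)$, the constant for $e^{LD}$ independent chi-square variables. On $(0,2L]$ the slope of $g^{-1}$ is bounded below by a number larger than one, while the last term is at most $(\sqrt{2l}+\tau l/3)^2$. So $l=0$ is optimal for small $\tau$.

On the other hand, $Q$ is nondecreasing in $\tau$ and equivalent to $L^2\tau^2/(4\ln^2\tau)$ at infinity. The Gaussian constant is therefore exact up to a critical value of $D/\sqrt T$, and too small beyond it.

### 4.2. The capacity of Mallows' criterion

By (3.1), Mallows' criterion selects $S_0$ with probability tending to one if $\limsup q(x)/D<2$, and with probability tending to zero if $\liminf q(x)/D>2$. The boundary $q(x)=2D$ reads $\ln d=I(2D)$, and
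$$I(2D)\sim\frac{1-\ln2}2\,D\quad\text{if }D\ll\sqrt T,\qquad I(2D)\sim\sqrt T\,\ln\frac D{\sqrt T}\quad\text{if }\sqrt T\ll D\le T .$$

### 4.3. No deterministic penalty is minimax

A larger penalty prevents overfitting, but it also hides the signal. Let $\mathcal S$ be the set of all $s\in\bigcup_jS_j$ with $0\le s\le2$.

**Proposition 1.** *Assume in addition that $D$ is even and that $q(x)/D\to\infty$. For large $T$ and every deterministic penalty,*
$$\sup_{s\in\mathcal S}\mathbb E\|s-\tilde s\|^2\ge\frac15\min\Big(1,\frac{q(x)}T\Big).$$

When $\sqrt s$ lies in one of $d$ linear spaces of dimension $D$, the estimator $s^*$ of [3] satisfies $\mathbb E\int(\sqrt s-\sqrt{s^*})^2d\mu\le C(D+\ln d)$. After truncation at $2$, its quadratic risk on $\mathcal S$ is therefore $O((D+x)/T)$.

Take for instance $x\sim D\sim T^\alpha$ with $1/2<\alpha<1$. The minimax risk is $O(D/T)$, whereas $q(x)/T$ is of order $D^3/(T\ln T)^2$. For $\alpha>2/3$, no deterministic penalty even makes the p.p.e. uniformly consistent.

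## 5. Concentration inequalities for Euclidean norms

### 5.1. A Bennett inequality

Let $\phi(u)=e^u-1-u$. We treat two situations together.

- $N$ is a Poisson process with finite mean measure $\nu$, and $W(f)=\int f\,(dN-d\nu)$.
- $X_1,\dots,X_n$ are independent, $\nu$ is the sum of their laws, and $W(f)=\sum_i(f(X_i)-\mathbb Ef(X_i))$.

In both cases, for every bounded $f$,
$$\mathbb Ee^{W(f)}\le e^{\Lambda(f)},\qquad\text{where }\Lambda(f)=\int\phi(f)\,d\nu. \tag{5.1}$$
Let $z$ be a measurable map into a Euclidean space, and set $\xi=W(z)$ and $\Sigma=\int zz^{\top}d\nu$.

**Theorem 5.** *Assume that $|z|\le b$, $\|\Sigma\|_{\rm op}\le M$, $\operatorname{tr}\Sigma\le V$ and $b^2\le AM$. For every $\varepsilon>0$ there is a constant $C(\varepsilon,A)$ such that, for all $x\ge0$,*
$$\mathbb P\big(|\xi|^2\ge(1+\varepsilon)q(x)\big)\le C(\varepsilon,A)\,e^{-x}.$$
*In particular, outside an event of this probability,*
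$$|\xi|^2\le(1+\varepsilon)\big(V+2\sqrt{MVx}+r(x)^2\big). \tag{5.2}$$

**Remarks.** For Gaussian vectors, B. Laurent and P. Massart [16] obtain the bound $V+2\sqrt{MVx}+2Mx$, and bounds of this form persist for non-Gaussian vectors in a restricted range of $x$ [22]. In (5.2) the term $2Mx$ is replaced by the square of Bennett's quantile, and $x$ is unrestricted.

Two features matter for us. The function $r$ involves only the weak variance $M$, whereas [6, 14, 15] involve $M+2b\,\mathbb E|\xi|$. Also, there is no cross term $2\sqrt V\,r(x)$; such a term would change the constant in (1.3).

By (3.1) and a union bound, $1+\varepsilon$ cannot be replaced by a constant smaller than one. Our constant $C(\varepsilon,A)$ is large, and we have not tried to make it usable numerically.

### 5.2. Joint control with a linear term

In Theorem 2 the fluctuations due to the bias have to be controlled together with $\chi_m^2$. This requires a slightly stronger statement.

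**Proposition 2.** *Under the assumptions of Theorem 5, let $v$ be a function with $|v|\le2$, and let $J\ge0$ be such that, for all vectors $\theta$,*
$$\Lambda(\langle\theta,z\rangle+v)\le\frac M{b^2}\phi(b|\theta|)+J. \tag{5.3}$$
*Then, for all $t\ge0$,*
$$\mathbb E\Big[e^{W(v)-(1+\varepsilon)J}\,\mathbb 1_{\{|\xi|^2\ge(1+\varepsilon)t\}}\Big]\le C(\varepsilon,A)\,e^{-I(t)}.$$

Since $\phi(u)/u^2$ is increasing, (5.3) holds with $v=0$ and $J=0$. Taking $t=q(x)$ gives Theorem 5.

The proof splits $\xi$ into two orthogonal parts. One lies in a space of very small dimension, and the other has small scalar product with nearly all values of $z$. The splitting is an energy increment argument, as in [9], and plays the role of the low-complexity condition in [8]. The second part is handled by a Gaussian mixture and the entropy inequality, as in [7, 13]. The fact that a small sup norm restores Gaussian behavior is already used in [20, Proposition 9], where the idea is credited to P. Massart and G. Castellan.

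## 6. Proofs

### 6.1. Proof of Proposition 2

Replacing $z,b,V,t$ by $z/\sqrt M,\ b/\sqrt M,\ V/M,\ t/M$, we may assume that $M=1$. We may also assume that $\Sigma\ne0$. Fix $0<\delta\le1/6$ and put $L=W(v)-(1+8\delta)J$. In this proof, $c$, $C$ and $t_0$ are positive and depend only on $\delta$ and $A$.

We first show that, for $t\ge\max(V,t_0)$,
$$\mathbb E\big[e^L\mathbb 1_{\{|\xi|\ge R\}}\big]\le\exp\big(-I(t)+C\ln^3t\big),\qquad R=\frac{1+8\delta}{1-\delta}\sqrt{t+1}. \tag{6.1}$$

**1. A random subspace.** Let $\pi$ be the probability $|z|^2\nu/\operatorname{tr}\Sigma$, and set
$$\varrho=\frac{\delta^2}{2\ln t},\qquad k=\lceil\varrho^{-2}\rceil,\qquad\eta=t^{-4-2/\delta}.$$
Given a subspace $F$ and a unit vector $e$, write $e=e'+e''$ with $e'\in F$ and $e''\perp F$. We say that $F$ is *good for $e$* if
$$\pi\big(|\langle e'',z\rangle|>\varrho|z|\big)\le\eta .$$

Split $[0,1]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta$, and let $E_i$ be the corresponding spectral projections of $\Sigma$. Let $z_0=\int vz\,d\nu$. Let $z_1,z_2,\dots$ be independent copies of $z$ under $\pi$, independent of $W$. Define
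$$F_j=\operatorname{Span}\{E_iz_l:\ i\le\lceil1/\delta\rceil,\ 0\le l\le j\}.$$
This space contains $z_0,\dots,z_j$ and is stable under each $E_i$. Since $\Sigma$ is within $\delta$ of a linear combination of the $E_i$ in operator norm,
$$\langle z_0,w\rangle=0\quad\text{and}\quad|\langle u,\Sigma w\rangle|\le\delta|u||w|\qquad\text{for }u\in F_j,\ w\perp F_j. \tag{6.2}$$

Fix $e$. If $F_j$ is not good for $e$, then $|\langle e'',z_{j+1}\rangle|>\varrho|z_{j+1}|$ with conditional probability at least $\eta$. In that case $|e''|^2$ decreases by more than $\varrho^2$ when $F_j$ is replaced by $F_{j+1}$. This cannot happen $k$ times. Hence, with probability at least $\eta^k$, one of $F_0,\dots,F_k$ is good for $e$. By Fubini's theorem,
$$\mathbb E\big[e^L\mathbb 1_{\{|\xi|\ge R\}}\big]\le(k+1)\,\eta^{-k}\sup_F\mathbb E\big[e^L\mathbb 1_{\Omega_F}\big]. \tag{6.3}$$
Here $F$ ranges over the possible values of $F_0,\dots,F_k$, and $\Omega_F$ is the event that $|\xi|\ge R$ and $F$ is good for $\xi/|\xi|$. We now fix such an $F$.

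**2. Test variables.** Let $\mathcal U$ consist of $0$ and of a $\delta$-net of the unit sphere of $F$, with $\ln|\mathcal U|\le C\ln^2t$. For $a\geq0$ with $a^2\in\{0,1,\dots,\lfloor t\rfloor,t\}$, put
$$y=t-a^2,\qquad\alpha=\frac{\ln(1+ab)}b,\qquad\Psi=\frac{\phi(\alpha b)}{b^2},\qquad\lambda=\min\Big\{\Big(1-\frac Vy\Big)_+,\ \frac{B(\sqrt t)}{\delta t}\Big\},$$
with $\lambda=0$ if $y=0$. Then
$$\lambda<1,\qquad\lambda V\le\lambda y,\qquad B(a)=\alpha a-\Psi,\qquad\alpha^2\le2\Psi .$$
Since $h(u)\le u\ln(1+u)$ and $b^2\le A$, we also have, for $t\ge t_0$,
$$\alpha b\le\ln t,\qquad\lambda b\sqrt t\le\delta^{-1}\ln t,\qquad\lambda b^2\le\delta^2. \tag{6.4}$$

Let $\Pi$ be the centered Gaussian law with covariance $\lambda(\mathrm{Id}-\lambda\Sigma)^{-1}$. For $u\in\mathcal U$, set
$$Z(u,a)=\int e^{W(f_\theta)-\Lambda(f_\theta)}\,\Pi(d\theta),\qquad f_\theta=v+\langle\alpha u+\theta,z\rangle .$$
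By (5.1), $\mathbb EZ(u,a)\le1$. We shall prove that, on $\Omega_F$, some pair $(u,a)$ satisfies
$$\ln Z(u,a)\ge L+I(t)-2. \tag{6.5}$$
This gives $\mathbb E[e^L\mathbb 1_{\Omega_F}]\le(t+2)|\mathcal U|\,e^{2-I(t)}$, and (6.1) then follows from (6.3).

On $\Omega_F$, write $\xi/|\xi|=e'+e''$. Choose $u\in\mathcal U$ with $\langle u,e'\rangle\ge(1-\delta)|e'|$, and choose $a^2=\min(t,\lfloor(t+1)|e'|^2\rfloor)$. Then $y\le(t+1)|e''|^2$. Let $w=\lambda\sqrt y\,e''/|e''|$, with $w=0$ if $y=0$. We have
$$\langle u,\xi\rangle\ge(1+8\delta)a,\qquad\langle w,\xi\rangle\ge(1+8\delta)\lambda y,\qquad|w|^2=\lambda^2y\le\lambda y. \tag{6.6}$$

**3. A bound for $\Lambda(f_w)$.** Write $f_w=p+p'$, with $p=v+\alpha\langle u,z\rangle$ and $p'=\langle w,z\rangle$. By Lemma 2(i),
$$\Lambda(f_w)=\Lambda(p)+\int pp'\,d\nu+\tfrac12\langle w,\Sigma w\rangle+\int\Big(\int_0^{p'}\phi(p+\tau)\,d\tau\Big)d\nu .$$
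By (5.3), $\Lambda(p)\le\Psi+J$. By (6.2),
$$\int pp'\,d\nu\le\delta\alpha|w|\le\delta\Psi+\tfrac12\delta|w|^2 .$$
By Lemma 2(i) again, the set $\{|p'|\le\delta\}$ contributes at most $5\delta\Lambda(p)+2\delta|w|^2$ to the last integral.

Wherever $|\langle e'',z\rangle|\le\varrho|z|$, (6.4) gives $|p'|\le\lambda\sqrt{t+1}\,\varrho b\le\delta$. Since $F$ is good, it follows that
$$\nu(|p'|>\delta)\le\delta^{-2}|w|^2\,\eta\operatorname{tr}\Sigma\le\delta^{-2}t^2\eta .$$
The inner integral is everywhere at most $e^{|p|+2|p'|}\le e^2t^{1+2/\delta}$. So the set $\{|p'|>\delta\}$ contributes at most $1$ for $t\ge t_0$. Altogether,
$$\Lambda(f_w)\le(1+6\delta)(\Psi+J)+\tfrac12\langle w,\Sigma w\rangle+\tfrac52\delta\lambda y+1. \tag{6.7}$$

**4. Proof of (6.5).** Let $\Pi'$ be the Gaussian law with mean $w$ and covariance $\lambda\,\mathrm{Id}$. Apply Lemma 2(ii) with $\ell=\lambda|z|^2/2$, and then (6.7):
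$$\begin{aligned}\int\Lambda(f_\theta)\,\Pi'(d\theta)&\le(1+\delta)\Lambda(f_w)+\tfrac12(1+3\delta)\lambda\operatorname{tr}\Sigma\\&\le(1+8\delta)(\Psi+J)+\tfrac12\big(\langle w,\Sigma w\rangle+\lambda\operatorname{tr}\Sigma\big)+5\delta\lambda y+2 .\end{aligned}$$
The Kullback–Leibler information is
$$\mathrm{KL}(\Pi',\Pi)=\tfrac12\big(\lambda y-\langle w,\Sigma w\rangle-\lambda\operatorname{tr}\Sigma-\ln\det(\mathrm{Id}-\lambda\Sigma)\big).$$
This also holds for $\lambda=0$, when both laws are the Dirac mass at $0$. By concavity, $\ln\det(\mathrm{Id}-\lambda\Sigma)\ge V\ln(1-\lambda)$.

Jensen's inequality gives
$$\ln Z(u,a)\ge\int\big(W(f_\theta)-\Lambda(f_\theta)\big)\Pi'(d\theta)-\mathrm{KL}(\Pi',\Pi).$$
Together with (6.6), this yields
$$\ln Z(u,a)-L+2\ge B(a)+\tfrac12\big(\lambda y+V\ln(1-\lambda)\big)+\delta\lambda y .$$
As a function of $\lambda\in[0,(1-V/y)_+]$, the middle term increases from $0$ to $G(y)$. If $\lambda=(1-V/y)_+$, the right-hand side is thus at least $B(a)+G(y)\ge I(t)$. Otherwise $\delta\lambda=B(\sqrt t)/t$. Since $B(a)/a^2$ is nonincreasing, the right-hand side is then at least
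$$(a^2+y)\frac{B(\sqrt t)}t=B(\sqrt t)\ge I(t).$$
This proves (6.5), hence (6.1).

**5. Conclusion.** Choose $\delta$ so small that $8\delta\le\varepsilon$ and $(1+8\delta)^2(1+2\delta)\le(1+\varepsilon)(1-\delta)^2$. We have $\mathbb Ee^L\le1$, by (5.3) with $\theta=0$. Moreover $I(t)=0$ for $t\le V$, and $I(t)\le t/2$ always. It is therefore enough to consider $t\ge V$ larger than a constant.

Let $t_1=(1+\delta)t$. If $a^2+y=t_1$, then $a^2\ge\delta t/2$ or $y\ge(1+\delta/2)t$. The bounds
$$B(a)\ge\frac{a^2}{2+ab},\qquad G(y)\ge\frac{(y-V)_+^2}{4y}$$
then give $I(t_1)\ge c\sqrt t$. By Lemma 1(iii), for large $t$,
$$I(t_1)-I(t)\ge\big(1-(1+\delta)^{-1/2}\big)I(t_1)\ge C\ln^3t_1 .$$
It remains to apply (6.1) at $t_1$, for which $R^2\le(1+\varepsilon)t$. □

### 6.2. Model selection theorems

Here $\nu=s\mu$. For a model $S_m$ we take $z=(\varphi_i)_i/\sqrt T$. Then
$$|\xi|^2=T\chi_m^2,\qquad|z|^2\le\mathbb D_m/T,\qquad\|\Sigma\|_{\rm op}\le M,\qquad\operatorname{tr}\Sigma=V_m .$$
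Let $0<\varepsilon\le1/2$ and $u_m=s_m-s$, and set
$$\Delta_m=(1+\varepsilon)T\chi_m^2+2W(u_m)-(1-\varepsilon)T\|u_m\|^2 .$$
Up to a term independent of $m$, $-\|\hat s_m\|^2$ is equal to
$$\operatorname{crit}(m)=\|u_m\|^2-\chi_m^2-2W(u_m)/T .$$
Moreover $\varepsilon\|s-\hat s_m\|^2=\operatorname{crit}(m)+\Delta_m/T$ and $\mathbb E\operatorname{crit}(m)\le\|u_m\|^2$. The definition of $\hat m$ therefore gives, for every $m$,
$$\varepsilon\,\mathbb E\|s-\tilde s\|^2\le\|s-s_m\|^2+\mathbb E\operatorname{pen}(m)+\frac1T\,\mathbb E\max_{m'}\big(\Delta_{m'}-T\operatorname{pen}(m')\big). \tag{6.8}$$
In both proofs it remains to bound the last expectation by a constant.

#### 6.2.1. Proof of Theorem 1

Let $x_m=(\kappa\sqrt{\mathbb D_m}+2)\ln\mathbb D_m$. Since $D_m\le\mathbb D_m$, we have $\sum_me^{-x_m}\le2\Gamma$. Let $\zeta>0$ and write $x=x_m+\zeta$. Each of the following three bounds fails with probability at most $Ce^{-x}$.

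1. By (5.2) with $b^2=\Phi$,
$$T\chi_m^2\le(1+\varepsilon)\big(V_m+2\sqrt{MV_mx}+r(x)^2\big).$$
This is trivial if $V_m=0$.

2. Let $H_m=\max(\|s\|\sqrt{\mathbb D_m},e^{4M})$, so that $u_m\le\|s_m\|_\infty\le H_m$. With $\gamma=\ln H_m/H_m$, monotonicity of $\phi(u)/u^2$ gives $\phi(\gamma u_m)\le u_m^2/H_m$. Hence $\Lambda(\gamma u_m)\le\gamma T\|u_m\|^2/4$, and Markov's inequality gives
$$2W(u_m)-\tfrac12T\|u_m\|^2\le\frac{2H_m}{\ln H_m}\,x .$$

3. We have $T\operatorname{pen}_0(m)=\int f\,dN$ with $0\le f\le(c_1+c_2)\mathbb D_m/T$. Since $\phi(-u)\le u^2/2$ for $u\ge0$, and $\mathbb D_m\le T$, (5.1) gives
$$T\operatorname{pen}_0(m)\ge V_m+\omega\mathbb D_m-(c_1+c_2)\sqrt{2\rho\,\mathbb D_mx}.$$

The function $r$ is concave, so $r(x)\le r(x_m)+C(1+\zeta)$. It is equivalent to $\sqrt\Phi\,x/\ln x$ at infinity. Thus, as $\mathbb D_m\to\infty$,
$$r(x_m)^2\sim4\Phi\kappa^2\,\mathbb D_m,\qquad\frac{2H_mx_m}{\ln H_m}\sim4\kappa\|s\|\,\mathbb D_m,\qquad x_m=o(\mathbb D_m).$$
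Recall that $V_m\le\rho\mathbb D_m$. Outside an event of probability $Ce^{-\zeta}$, we obtain for all $m$
$$\begin{aligned}\Delta_m-T\operatorname{pen}(m)\le{}&\big[3\varepsilon\rho+4(1+\varepsilon)^2\Phi\kappa^2+4\kappa\|s\|-\omega+o(1)\big]\mathbb D_m\\&+C\sqrt{\mathbb D_m}\,(1+\zeta)+C(1+\zeta)^2,\end{aligned}$$
where $o(1)$ is a bounded function of $\mathbb D_m$ which tends to zero at infinity.

For small $\varepsilon$, the bracket has a negative limit. The right-hand side is then at most $C(1+\zeta)^2$, uniformly in $m$. Integrating in $\zeta$ and using (6.8) proves the first assertion.

If $\|s_m\|_\infty\le M$, we take $H_m=e^{4M}$ instead, and the term $4\kappa\|s\|$ disappears. □

#### 6.2.2. Proof of Theorem 2

Fix $m$, and put
$$\gamma=\frac{1-\varepsilon}{(1+\varepsilon)M},\qquad v=\gamma u_m,\qquad J=\tfrac12MT\gamma^2\|u_m\|^2 .$$
Then $|v|\le2$, and $s\le M(1-v_+)$ because $s_m\le M$. The function $p=\langle\theta,z\rangle$ belongs to $S_m$, so $\int pv\,d\mu=0$. Also $\int p^2d\mu=|\theta|^2$. By Lemma 2(iii),
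$$\Lambda(p+v)\le M\int\big(\phi(|p|)+pv+v^2/2\big)\,d\mu\le\frac M{b^2}\phi(b|\theta|)+J .$$
So Proposition 2 applies, with $A=1/M$.

Set $L=W(v)-(1+\varepsilon)J$ and $Y=I(T\chi_m^2/(1+\varepsilon))$, where $I$ has the parameters of $q_m$. Using Proposition 2 once with $(v,J)$ and once with $(0,0)$, we get
$$\mathbb E\big[e^{L_+}\mathbb 1_{\{Y\ge y\}}\big]\le Ce^{-y}\qquad\text{for all }y\ge0 .$$
Hence $U_m=(Y+L_+)/(1+\varepsilon)$ satisfies $\mathbb Ee^{U_m}\le C$, with $C=C(\varepsilon,M)$. Since $\Delta_m=(1+\varepsilon)T\chi_m^2+2L/\gamma$, Lemma 1 gives
$$\Delta_m\le\frac{1+\varepsilon}{1-\varepsilon}\big(q_m(Y)+2ML_+\big)\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\,q_m(U_m).$$

Let $\zeta=\max_m(U_m-x_m)_+$. Then $\mathbb Ee^\zeta\le1+C\Xi$, and
$$q_m(U_m)\le q_m(x_m+\zeta)\le(1+\varepsilon)^2q_m(x_m)+C(1+\zeta^2).$$
If $\zeta\le\varepsilon x_m$, the last inequality is Lemma 1(iii). Otherwise $x_m+\zeta\le(1+1/\varepsilon)\zeta$, and it follows from (1.4), from $\bar V_m\le q_m(x_m)$, and from the classical bound $r(x)\le\sqrt{2Mx}+bx/3$.

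Choose $\varepsilon$ with $(1+\varepsilon)^5\le c(1-\varepsilon)$ and apply (6.8). □

### 6.3. Lower bounds

#### 6.3.1. Proof of Theorem 3

**1. The models.** Let $d=\lfloor D^{\kappa\sqrt D}\rfloor$ and $p=1/(T\ln D)$. Consider independent labels: $\iota$ uniform on $\{1,\dots,D-1\}$, $\sigma$ uniform on $\{-1,1\}$, and $e_1,\dots,e_d$ Bernoulli with parameter $p$.

By Lyapunov's convexity theorem, given finitely many probabilities without atoms, one can find a finite partition whose cells have prescribed probabilities under all of them at once. We can therefore realize the labels as functions on $\mathbb X$ with the above joint law under each of $P$, $sP/\rho$ and $s^2P/\|s\|^2$.

Let $A_j=\{e_j=1\}$. For $1\le j\le d$, let $S_j$ be spanned by
$$f_j=s\,\mathbb 1_{A_j^c}+\|s\|\sqrt D\,\mathbb 1_{A_j}\qquad\text{and}\qquad\varphi_{j,i}=\sqrt{\frac{D-1}{1-p}}\;\sigma\,\mathbb 1_{\{\iota=i\}}\mathbb 1_{A_j^c},\quad 1\le i<D .$$
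The $\varphi_{j,i}$ are orthonormal, and orthogonal to both $f_j$ and $s$. Moreover $\|f_j\|^2=\|s\|^2(1+(D-1)p)$. Hence $(1-o(1))D\le K_j\le D+O(1)$, uniformly on $\mathbb X$. It follows that, uniformly in $j\ge1$,
$$\operatorname{pen}(j)-\operatorname{pen}(0)=(c\rho+o_{\mathbb P}(1))\,D/T. \tag{6.9}$$

Write $\|\hat s_j\|^2=\beta_j^2+R_j$, where $\beta_j$ is the coefficient of $\hat s_j$ on $f_j/\|f_j\|$. Let $\beta_0$ be the coefficient of $\hat s_0$ on $s/\|s\|$. It tends to $\|s\|$ in probability.

**2. The model $S_0$ is rejected.** Choose $0<\kappa'<\kappa$ with $(c-1)\rho<4\kappa'(\|s\|+\Phi\kappa')$, and let $k=\lfloor2\kappa'\sqrt D\rfloor$. Condition on $N_{\mathbb X}=n$, where $n=(\rho+o(1))T$. The variables $N_{A_j}$ are then independent, and each equals $k$ with probability at least
$$(np/k)^k(1-np)=\exp\big(-(\kappa'+o(1))\sqrt D\ln D\big).$$
So, with probability tending to one, some $N_{A_j}$ equals $k$. Let $j^*$ be the first such index. Since $Dp=o(D/T)$, we have $\beta_{j^*}-\beta_0=(2\kappa'+o_{\mathbb P}(1))D/T$, and therefore
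$$\beta_{j^*}^2-\beta_0^2=\big(4\kappa'(\|s\|+\Phi\kappa')+o_{\mathbb P}(1)\big)D/T .$$

The labels $(\iota_l,\sigma_l)$ of the $n-k$ points outside $A_{j^*}$ are independent of the choice of $j^*$. The sum $\sum_i(\sum_l\sigma_l\mathbb 1_{\{\iota_l=i\}})^2$ has mean $n-k$ and variance at most $2n^2/(D-1)$. Thus $R_{j^*}=(\rho+o_{\mathbb P}(1))D/T$. Comparing with (6.9), we get $\mathbb P(\hat m\ne0)\to1$.

**3. The loss.** Suppose first that $\Phi>0$. When $\hat m\neq0$, the definition of $\hat m$ and (6.9) give
$$\|\tilde s\|^2\ge\|s\|^2+c\rho\Phi-o_{\mathbb P}(1),$$
and the triangle inequality concludes.

Suppose now that $\Phi=0$. For $k_1=\lceil3\kappa\sqrt D\rceil$,
$$\mathbb P\big(\max_jN_{A_j}\ge k_1\big)\le d\,(\rho/\ln D)^{k_1}/k_1!\to0 .$$
Outside this event, for all $j\ge1$,
$$\big|\sqrt{R_j}-\sqrt{R_{j^*}}\big|=O(k_1\sqrt D/T)=o\big(\sqrt{D/T}\big).$$
Hence $\|s-\tilde s\|^2\ge R_{\hat m}=(\rho+o_{\mathbb P}(1))D/T$. □

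#### 6.3.2. Proof of Theorem 4

All the models contain $s\equiv1$, so $\|\hat s_m\|^2-\chi_m^2$ does not depend on $m$. Therefore
$$\|s-\tilde s\|^2=\chi_{\hat m}^2\ge\max_j\big(\chi_j^2-\operatorname{pen}(j)\big),$$
and it is enough to prove (3.1). The upper bound follows from Theorem 5 at level $(1+\varepsilon)x$, Lemma 1(iii) and a union bound. For the lower bound, fix $0<\varepsilon<1/2$ and put $\bar n=T/D\geq1$.

**1. Reduction to independent cells.** Throw $n$ points uniformly into $D$ cells. Let $n_i$ be the counts and $Y(n)=((n_i-n/D)/\sqrt{\bar n})_{i\le D}$. Given $N_{\mathbb X}=n$, the variables $T\chi_j^2$ are bounded below by $d$ independent copies of $|Y(n)|^2$. We may restrict attention to $(1-\varepsilon/2)T\le n\le2T$.

For $n'\le n$, $Y(n)$ is the sum of $Y(n')$ and of an independent centered vector whose variance in every direction is at most $2$. By Chebyshev's inequality,
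$$\mathbb P(|Y(n)|\ge R-2)\ge\tfrac12\,\mathbb P(|Y(n')|\ge R).$$
Let $N'$ be an independent Poisson variable with mean $(1-\varepsilon)T$. Then $\mathbb P(N'>n)\le e^{-cT}$, with $c=c(\varepsilon)>0$. Since $d=e^x$, $x\to\infty$ and $x=o(T)$, it suffices to show that
$$\mathbb P\big(|Y(N')|^2\ge(1-\varepsilon)^5q(x)\big)\ge e^{-(1-\varepsilon+o(1))x}. \tag{6.10}$$
The counts are now independent Poisson variables with mean $\bar n'=(1-\varepsilon)\bar n$.

**2. Choice of the deviation.** Let $x'=(1-\varepsilon)x$, and let $(a,y)$ attain $q(x')$, so that $y\ge D$. Passing to subsequences, we assume that $y/D\to y_\infty\in[1,\infty]$ and that $\bar n$ converges in $[1,\infty]$. We modify $(a,y)$ in three cases, using Lemma 1(i).

- If $y_\infty=1$, we replace it by $(a,D)$.
- If $y_\infty=\infty$, we replace it by $(\sqrt{a^2+2G(y)},D)$. Here $2G(y)\sim y$.
- If $1<y_\infty<\infty$ and $\bar n$ is bounded, we replace it by $(\sqrt{a^2+y},D)$. Here $B(\sqrt y)=O(\sqrt D\ln D)=o(G(y))$.

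After this change we still have $B(a)+G(y)\le x'$, and $a^2+y\ge(1-o(1))q(x')$. Either $y=D$, or else $1<y_\infty<\infty$ and $\bar n\to\infty$.

**3. Change of measure.** We define a product law $\mathbb Q$ for the counts. Under $\mathbb Q$, the count $n_1$ is Poisson with mean $(1-\varepsilon)(\bar n+a\sqrt{\bar n})$. This costs $(1-\varepsilon)B(a)$ in Kullback–Leibler information. If $y=D$, the other counts keep their law.

Otherwise, choose an even continuous probability density $w$ with respect to the standard Gaussian law, bounded away from $0$ and $\infty$. We require its second moment to exceed $(1-\varepsilon)y_\infty$ and its relative entropy to be less than $g(y_\infty-1)/2$. Such a $w$ is obtained by truncating and normalizing the density of a centered Gaussian law with variance slightly below $y_\infty$. For $i\ge2$, reweight the law of $n_i$ proportionally to $w((n_i-\bar n')/\sqrt{\bar n'})$. By the central limit theorem, the total cost of this reweighting is eventually at most $G(y)$.

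In both cases $\mathrm{KL}(\mathbb Q,\mathbb P)\le x'$. Let $Z_i=(n_i-\bar n')/\sqrt{\bar n}$. Under $\mathbb Q$, the variable $Z_1$ has mean $(1-\varepsilon)a$ and variance at most $1+a$. The other $Z_i$ are i.i.d., with bounded fourth moments, mean $o(1)$, and second moment eventually at least $(1-\varepsilon)^2y/D$. Furthermore,
$$|Y(N')|^2\ge\Big(1-\frac2D\Big)Z_1^2+\sum_{i\ge2}Z_i^2-\frac2D\Big(\sum_{i\ge2}Z_i\Big)^2 .$$
With $\mathbb Q$-probability tending to one, this is at least $(1-\varepsilon)^3q(x')\ge(1-\varepsilon)^5q(x)$. Now (6.10) follows from the standard inequality
$$\ln\mathbb P(E)\ge-\frac{\mathrm{KL}(\mathbb Q,\mathbb P)+\ln2}{\mathbb Q(E)} .\qquad\square$$

#### 6.3.3. Proof of Proposition 1

Subtracting a constant, we may assume that the smallest penalty is $\operatorname{pen}(m_0)=0$. If $\operatorname{pen}(j)\le q(x)/(2T)$ for all $j\ge1$, Theorem 4 gives the result at $s\equiv1$.

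Otherwise, take $j\ge1$ with $\operatorname{pen}(j)>q(x)/(2T)$. Let $\tau^2=\min(1,q(x)/(4T))$, and let $s=1\pm\tau$ according to whether the $j$-th coordinate is below or above $1/2$. Then
$$\|\hat s_j\|^2-\|\hat s_{m_0}\|^2\le\|\hat s_j-\hat s_0\|^2\le(\tau+\chi_j)^2,\qquad\mathbb E\chi_j^2=D/T=o(q(x)/T).$$
So $\hat m\ne j$ with probability tending to one. Every other model is at distance $\tau$ from $s$, which gives the result. □

## A. Elementary lemmas

**Lemma 1.** *The functions of Definition 2 satisfy (1.4) and the following properties.*

(i) *$G$ and $t\mapsto B(\sqrt t)$ are $1/(2M)$-Lipschitz. The ratio $B(\sqrt t)/t$ is nonincreasing, so $t\mapsto B(\sqrt t)$ is subadditive.*

(ii) *$I$ is continuous and nondecreasing, $I(q(x))=x$, and $t\le q(I(t))$.*

(iii) *For $c\ge1$, $I(c^2t)\ge cI(t)$ and $q(cx)\le c^2q(x)$.*

(iv) *For $x'\geq 0$, $q(x)+2Mx'\le q(x+x')$.*

*Proof.* Part (i) follows from $g'\le1$, from $h'(u)\le u$, and from the concavity of $h'$.

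For (ii), continuity and monotonicity are seen by writing $a^2=lt$ and $y=(1-l)t$ with $l\in[0,1]$. The rest holds because $q(x)=\max\{t:I(t)\le x\}$.

By convexity, $B(a/c)+G(y/c^2)\le(B(a)+G(y))/c$, which gives (iii). For (iv), increase $y$ by $2Mx'$.

The lower bound in (1.4) corresponds to $y=V$. For the upper bound, the inequality $1+2u+2u^2\le e^{2u}$ for $u\geq0$ gives $g^{-1}(2l)\le2\sqrt l+2l$. If $B(a)=x_1$ and $G(y)\le x-x_1$, it follows that
$$y\le V+2\sqrt{MVx}+2M(x-x_1).$$
By (i), $a^2+2M(x-x_1)\le r(x)^2$. □

**Lemma 2.** *Let $p,p',v$ be real numbers and $0<\delta\le1/2$.*

(i) *One has $\phi(p+p')=\phi(p)+pp'+p'^2/2+\int_0^{p'}\phi(p+\tau)\,d\tau$. If $|p'|\le\delta$, the integral is at most $\delta(5\phi(p)+2p'^2)$.*

(ii) *If $0\le\ell\le\delta^2/2$, then $e^{p+\ell}-1-p\le(1+\delta)\phi(p)+(1+3\delta)\ell$.*

(iii) *One has $(1-v_+)\phi(p+v)\le\phi(|p|)+pv+v^2/2$.*

*Proof.* (i) The identity is checked by differentiating in $p'$. For $|\tau|\le1/2$,
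$$\phi(p+\tau)=e^\tau\phi(p)+\phi(\tau)+p(e^\tau-1)\le2\phi(p)+\tau^2+2|p\tau| .$$
Moreover $2|p\tau|\le\min(p^2,|p|)+\tau^2\le3\phi(p)+\tau^2$.

(ii) The left-hand side is $\phi(p)+e^p(e^\ell-1)$. Since $p\le\delta+\phi(p)/(2\delta)$, we have $e^p\le1+\delta+\phi(p)/\delta$. Finally, $e^\ell-1\le(1+\delta)\ell\le\delta^2$.

(iii) Let $\psi(u)=\phi(u)-u^2/2$, so that $\psi'=\phi\ge0$. The claim reads
$$\psi(p+v)-\psi(|p|)\le v_+\,\phi(p+v).$$
It is clear if $p+v\le|p|$. Otherwise $[|p|,p+v]$ has length at most $v$, and $\phi$ is increasing on this interval. □
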